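\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\D}{\overline{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\gp}{g_{\mathrm p}}
\newcommand{\gex}{g_{\mathrm e}}
\newcommand{\go}{g_{\mathrm o}}

\begin{document}

\title{Tight Bounds on the Price of Partial Battery State Information for Noiseless Status Updating with Correlated Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single energy harvesting sensor commanded on demand by an edge node, the price of partial battery state information (pBSI) is defined as the worst-case ratio of two optimal ages of information: one when the battery level is reported only in status updates, and one when it is always known. Let $B$ be the battery capacity and $\D$ the maximum admissible age. For a noiseless channel and arrivals driven by a $k$-state hidden Markov chain, the price is shown to be of order $B/\max\{1,B-(k-1)\log^*\D\}$, where $\log^*$ is the iterated logarithm and the constants depend only on $k$ and the request probability. For a noiseless channel and general stationary ergodic arrivals, it is of order $\min\{B,\log\D\}$, with constants depending only on the request probability. Both upper bounds are attained by explicit threshold policies. Both lower bounds hold for all history-dependent policies and extend to packet-drop channels, with constants that also depend on the success probability. With a request in every slot, a noiseless channel, and a large enough $\D$, on--off Bernoulli arrivals can make the best pBSI policy almost as poor as greedy updating and worse than the best exact-information policy by a factor of almost $(B+1)/2$.
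\end{abstract}

\begin{IEEEkeywords}
Age of information, energy harvesting, iterated logarithm, Markovian arrivals, partial battery state information.
\end{IEEEkeywords}

\section{Introduction}

An energy harvesting sensor keeps its status fresh by saving energy for the periods in which none arrives. Freshness is commonly measured by the age of information (AoI), and the best update times depend on the battery level. When updates are commanded by a separate edge node, that node may have exact battery state information (eBSI), or only the partial information (pBSI) carried by the updates themselves. In the second case, every reading of the battery costs a unit of energy.

The eBSI case is well understood for Poisson recharges, where the optimal age thresholds depend on the battery level~\cite{wu2018,arafa,bacinoglu}. The pBSI model originates in~\cite{hatami2021} and was treated by belief-state dynamic programming in~\cite{hatami2024}. The work closest to ours is that of Wu, Yang, Chen, Chen, and Wang~\cite{source}. For independent and identically distributed (i.i.d.) arrivals, they proved a lower bound on the AoI and designed a low-complexity pBSI policy whose computation per iteration does not grow with the maximum admissible age $\D$. In their experiments, with battery capacity $B=15$ and $\D=48$, this policy is on average within $2\%$ of the eBSI optimum. They also suggest applying their approach to more complex scenarios.

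Harvested energy is often correlated in time, and two-state Markov models are in common use~\cite{pielli}. Limited battery knowledge has been studied for throughput objectives~\cite{michelusi}, and the review~\cite{ulukus} reports that under correlated harvesting the state of the source matters more than the state of the battery. Guarantees that hold uniformly over arrival laws are known for power control with i.i.d.\ arrivals~\cite{shaviv}. We know of no corresponding worst-case comparison of pBSI and eBSI for AoI with correlated arrivals.

This paper determines how far the near-optimality of pBSI observed in~\cite{source} can be extended to such arrivals, by any policy of any complexity. We study the \emph{price of pBSI}, the largest ratio of the optimal pBSI cost to the optimal eBSI cost for a single sensor. Our contributions are the following.

(1) For a noiseless channel and $k$-state Markovian arrivals, the price is of order
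\[
\frac{B}{\max\{1,\,B-(k-1)\log^*\D\}},
\]
with constants depending only on $k$ and the request probability (Theorem~\ref{th:finite}). It is bounded for i.i.d.\ arrivals. Each further state can force the edge node to spend about $\log^*\D$ units of energy on finding out how long a drought is likely to last.

(2) For a noiseless channel with a request in every slot, two-state on--off Bernoulli arrivals can make pBSI nearly useless while eBSI gains a factor of almost $(B+1)/2$, provided that $\D$ is large enough (Theorem~\ref{th:onoff}).

(3) For a noiseless channel and all stationary ergodic arrivals, the price is of order $\min\{B,\log\D\}$ at any fixed request probability (Theorem~\ref{th:general}). Hence no battery is large enough to make the price bounded uniformly in $\D$. The lower bounds in (1) and (3) also hold for packet-drop channels with a fixed success probability (Corollary~\ref{co:drop}).

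The upper bounds rest on a new battery-dependent lower bound on the AoI (Theorem~\ref{th:lower}). Its proof uses random marking, in the spirit of the method of collective marks~\cite{runnenburg}. The policy in (3) uses the standard doubling idea from online algorithms.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:finite} and~\ref{sec:general} state the results for finite-state and general arrivals, respectively. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists the remaining questions.

We write $x\wedge y$ for $\min\{x,y\}$. The tower function is defined by $\tw(0)=1$ and $\tw(n+1)=2^{\tw(n)}$, and $\log^*x$ is the least $n\ge0$ with $\tw(n)\ge x$.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Requests, Commands, and Status Updates}

We use the single-sensor model of~\cite{source}. The integers $B\ge1$ and $\D\ge2$ are the battery capacity and the maximum admissible age. The requests $R_t\in\{0,1\}$ are i.i.d.\ with mean $\eta\in(0,1]$. In slot $t$ the edge node chooses a command $A_t\in\{0,1\}$ with $A_t\le R_t$. If $b_t$ is the battery level and $E_t$ the harvested energy, then the transmission indicator is $M_t=A_t1\{b_t\ge1\}$, and
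\[
b_{t+1}=(b_t-M_t+E_t)\wedge B .
\]
The success indicator is $H_t=M_t\hat H_t$, where the channel states $\hat H_t\in\{0,1\}$ are i.i.d.\ with mean $\xi\in(0,1]$. The channel is \emph{noiseless} if $\xi=1$. Requests, channel states, and arrivals are mutually independent.

The age satisfies $\Delta_{t+1}=1$ if $H_t=1$, and $\Delta_{t+1}=\Delta_t+1$ otherwise. The system starts with a successful update from a full battery in slot $0$. The cost of a policy $\pi$ is
\[
g(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\bigl[R_t(\Delta_{t+1}\wedge\D)\bigr].
\]
The same expression without the factor $R_t$ is called the \emph{plain cost} and is denoted by $a(\pi)$.

\subsection{Energy Arrivals}

Let $\mathcal E_\infty$ be the class of stationary ergodic processes $(E_t)_{t\in\mathbb Z}$ with nonnegative integer values and $P\{E_0>0\}>0$.

The subclass $\mathcal E_k$ consists of the $k$-state Markovian arrival processes (cf.~\cite{neuts}). For these there is a stationary irreducible chain $(Z_t)$ on $k$ states such that the law of $(E_t,Z_{t+1})$, given $(Z_s)_{s\le t}$ and $(E_s)_{s<t}$, is a fixed function of $Z_t$. No controller observes $Z_t$. The class $\mathcal E_1$ is the i.i.d.\ class of~\cite{source}.

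\subsection{Problem Formulation}

Every policy knows the law of the arrivals and observes the requests up to the current slot and the earlier values of $H_t$. It may use its entire history and an independent random seed. In addition:
\begin{itemize}
\item a \emph{pBSI policy} learns $b_t$ at the end of each slot with $H_t=1$;
\item an \emph{eBSI policy} learns $b_t$ at the start of every slot;
\item an \emph{offline policy} knows all arrivals in advance.
\end{itemize}
The infima of the cost over these classes satisfy $\gp\ge\gex\ge\go$.

\begin{problem}[The Price of pBSI]
For $k\in\{1,2,\dots,\infty\}$, determine
\[
G_k(B,\D)=\sup_{(E_t)\in\mathcal E_k}\frac{\gp}{\gex}.
\]
\end{problem}

The following fact lets us move between the two costs.

\begin{proposition}\label{pr:plain}
Every policy satisfies $g\ge\eta$ and $\eta^2a\le g\le\eta a$. This remains true with $\D=\infty$.
\end{proposition}

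\begin{IEEEproof}
The first claim holds because the age is at least one. Let $Y_t=(\Delta_t+1)\wedge\D$, which is independent of $R_t$. Since $\Delta_{t+1}\wedge\D=Y_t-H_t(Y_t-1)$ and $R_tH_t=H_t$,
\begin{multline*}
\E[R_t(\Delta_{t+1}\wedge\D)]\\
=\eta\,\E[\Delta_{t+1}\wedge\D]-(1-\eta)\E[H_t(Y_t-1)].
\end{multline*}
Also $0\le\sum_{t=1}^nH_t(Y_t-1)\le\sum_{t=1}^nH_t\Delta_t\le n$. Hence $g\le\eta a\le g+1-\eta$, and $g+1-\eta\le g/\eta$ because $g\ge\eta$.
\end{IEEEproof}

\section{The pBSI Problem with Finite-State Arrivals}\label{sec:finite}

We begin with a lower bound for all policies. It involves an auxiliary process that is used only in the analysis.

\begin{definition}\label{df:marks}
Let $\theta=B/(B+1)$. Given the arrivals, \emph{mark} each slot $t$ independently with probability $1-\theta^{E_t}$. Let $T$ be the first marked slot among $1,2,\dots$, and put
\[
\mu(x)=P\{\text{slot $0$ is marked and }T=x\}.
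\]
For a function $f$, write $\mu[f]=\sum_{x\ge1}\mu(x)f(x)$. Define
\[
\Lambda=\mu\Bigl[x\Bigl(\frac xB\wedge\D\Bigr)\Bigr].
\]
\end{definition}

Marks occur infinitely often in both directions of time, so stationarity gives
\begin{equation}\label{eq:palm}
P\{T=j\}=\sum_{x\ge j}\mu(x),\qquad \mu[x]=1 .
\end{equation}
Informally, the distance between consecutive marks is the time needed to harvest one batteryful of energy.

\begin{theorem}\label{th:lower}
For all arrivals in $\mathcal E_\infty$ and all $\xi$, we have $\go\ge\eta^2\Lambda/12$.
\end{theorem}

The bound in~\cite[Theorem~1]{source} depends on the arrivals only through their clipped mean. In contrast, $\Lambda$ also accounts for droughts that the battery cannot bridge.

\subsection{A Family of Threshold Policies}

\begin{definition}\label{df:policy}
Let $\phi$ be a nondecreasing map from the nonnegative integers to the positive integers. Put $t_0=0$ and, for $j\ge1$,
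\[
w_j=\phi(t_{j-1}),\qquad t_j=t_{j-1}+w_j .
\]
An update has \emph{deficit} $j$ if it leaves $B-j$ units in the battery. The policy $\pi^\phi$ commands in slot $t$ if and only if $R_t=1$ and $\Delta_t\ge w_j$, where $j$ is the deficit of the latest successful update.
\end{definition}

This is a stationary deterministic pBSI policy of the kind admitted in~\cite{source}. The choice $\phi\equiv1$ is the \emph{greedy policy}, which ignores the battery reports.

\begin{proposition}\label{pr:policy}
If $\xi=1$ and the arrivals are in $\mathcal E_\infty$, then $g(\pi^\phi)\le e\,\mu[f_\phi]$, where
\[
f_\phi(x)=(x+\phi(x))(\phi(x)\wedge\D)+x(x\wedge\D)1\{x>t_B\}.
\]
\end{proposition}

For arrivals in $\mathcal E_k$, define the \emph{time scale} of state $i$ by
\begin{equation}\label{eq:scales}
L_i=\min\{t\ge1:P(T>t\mid Z_1=i)\le1/2\},
\end{equation}
and label the states so that $L_1\le\dots\le L_k$. Let
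\[
\ell=(k-1)\log^*\D,\qquad s=\Bigl\lfloor\frac{B-\ell}{13k^2}\Bigr\rfloor .
\]
We use the greedy policy if $s\le0$. Otherwise we use
\begin{equation}\label{eq:phi}
\phi(t)=\min_{1\le i\le k}\phi_i(t),\quad
\phi_i(t)=\Bigl\lceil\frac{L_i}{s}\,2^{t/(4kL_i)}\Bigr\rceil .
\end{equation}

\subsection{The Price of pBSI}

\begin{theorem}\label{th:finite}
Let $\xi=1$ and let $k$ be finite. There are $c,C>0$, depending only on $k$ and $\eta$, such that for all $B\ge1$ and $\D\ge2$,
\[
\frac{c\,B}{\max\{1,B-\ell\}}\le G_k(B,\D)\le\frac{C\,B}{\max\{1,B-\ell\}} .
\]
The upper bound is attained by the policy above, and it remains valid when $\gex$ is replaced by $\go$.
\end{theorem}

The price therefore grows linearly in $B$ up to $B=\ell$, and is bounded once $B\ge2\ell$.

The iterated logarithm has a simple origin. While the battery is nonempty, the edge node must fix its next update time without learning whether the current drought has ended. After $xL_i$ slots, a drought of scale $L_i$ is still running with probability about $e^{-x}$. The next wait can therefore be exponential in $x$, but not longer. Passing from one time scale to the next takes a tower of waits, and each wait ends with a report that consumes energy. An eBSI controller obtains the same information for free.

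The effect already occurs for unit arrivals. An \emph{on--off Bernoulli process} is driven by a two-state Markov chain. It delivers one unit with probability $1/2$ in each on-slot and nothing in the off-slots.

\begin{theorem}\label{th:onoff}
Let $\eta=\xi=1$, $B\ge2$, and $\epsilon\in(0,1)$. There are an on--off Bernoulli process and a value of $\D$ for which
\[
\gp\ge(1-\epsilon)\,g(\mathrm{greedy}),\qquad
\gp\ge(1-\epsilon)\frac{B+1}{2}\,\gex .
\]
\end{theorem}

\begin{remark}
For $B=15$ the second factor approaches $8$. By Theorem~\ref{th:finite}, however, a loss linear in $B$ with two states requires $\log^*\D$ to be of order $B$. Since $\log^*\D\le5$ whenever $\D\le2^{65536}$, the theorem is reassuring for sources with few states. We have not optimized its constants, and it does not explain a gap as small as the one measured in~\cite{source}.
\end{remark}

\section{The pBSI Problem with General Arrivals}\label{sec:general}

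When the number of states is unrestricted, the timing of one arrival can reveal when the next will come. An edge node with pBSI cannot afford to observe this timing. The resulting loss does not vanish for large batteries.

\begin{theorem}\label{th:general}
Let $\xi=1$. There are $c,C>0$, depending only on $\eta$, such that for all $B\ge1$ and $\D\ge2$,
\[
c\,(B\wedge\log_2\D)\le G_\infty(B,\D)\le C\,(B\wedge\log_2\D).
\]
The upper bound is attained by a policy $\pi^\phi$ that depends only on $B$ and $\D$, and it remains valid when $\gex$ is replaced by $\go$.
\end{theorem}

\begin{corollary}\label{co:drop}
The lower bounds in Theorems~\ref{th:finite} and~\ref{th:general} hold for every $\xi\in(0,1]$, with $c$ replaced by $c\,\xi\eta/2$.
\end{corollary}

\section{Proofs of Main Results}\label{sec:proofs}

We repeatedly use the convex function
\begin{equation}\label{eq:Psi}
\Psi(y)=\int_0^y(z\wedge\D)\,dz\ \ge\ \frac y2(y\wedge\D).
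\end{equation}
If a run of $v$ consecutive slots has no successful update after its first slot, then its total plain cost is at least $\Psi(v)$.

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{IEEEproof}
Fix an offline policy and an integer $m\ge0$. Put $N=B+m+1$ and
\[
T_m(t)=\min\{j\ge1:E_t+\dots+E_{t+j-1}>m\}.
\]
The slots $t+1,\dots,t+T_m(t)-1$ contain at most $N-1$ transmissions.

Cut $\{0,\dots,n-1\}$ into pieces, starting a new piece at each successful update. Let $v_1,v_2,\dots$ be their lengths, padded with zeros, and let $\bar v_i=(v_i+\dots+v_{i+N-1})/N$. If $t$ is in piece $i$, then $T_m(t)\wedge(n-t)\le N\bar v_i$. For $t\le n-N\D$ this gives
\[
(T_m(t)/N)\wedge\D\le\Psi'(\bar v_i).
\]
By convexity and~\eqref{eq:Psi},
\[
v\Psi'(y)\le\Psi(v)-\Psi(y)+y\Psi'(y)\le\Psi(v)+\Psi(y).
\]
Summing over $t$ and applying Jensen's inequality, we obtain
\[
\sum_{t=0}^{n-N\D}\Bigl(\frac{T_m(t)}N\wedge\D\Bigr)
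\le\sum_iv_i\Psi'(\bar v_i)\le2\sum_i\Psi(v_i).
\]
The last sum is at most the total plain cost. Stationarity yields $\E[(T_m(1)/N)\wedge\D]\le2a$, and hence
\[
\E[(T_m(1)/B)\wedge\D]\le2aN/B .
\]

Now take $m$ random and independent of the arrivals, with $P\{m\ge j\}=\theta^j$. Then $\E N=2B+1\le3B$, and
\[
P\{T_m(1)>j\}=\E\,\theta^{E_1+\dots+E_j}=P\{T>j\}.
\]
Using~\eqref{eq:palm} and $(j/B)\wedge\D\ge(j/x)((x/B)\wedge\D)$ for $j\le x$, we get
\[
6a\ge\E\Bigl[\frac TB\wedge\D\Bigr]
=\mu\Bigl[\sum_{j=1}^x\Bigl(\frac jB\wedge\D\Bigr)\Bigr]\ge\frac\Lambda2 .
\]
Proposition~\ref{pr:plain} completes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:policy}}

\begin{IEEEproof}
Consider an update in slot $u$ with deficit $j$. The first update has deficit one, and the deficit increases by at most one from each update to the next. Thus there are at least $j-1$ earlier updates, and the $i$th most recent has deficit at least $j-i$.

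Let $u'$ be the slot of the $(j-1)$th most recent one, with $u'=u$ if $j=1$. Since the thresholds are nondecreasing, $u-u'\ge t_{j-1}$. All updates in $(u',u]$ have deficit at least two. Hence no energy overflows in $[u',u-1]$, because an overflow would leave the battery full at the next update. The energy harvested in these slots is therefore
\begin{equation}\label{eq:window}
b_u-b_{u'}+j-1=B-b_{u'}\le B-1 .
\end{equation}

Let $v$ be the least integer with $v\ge w_j$ and $b_{u+v}\ge1$, and call $[u,u+v-1]$ the \emph{span} of the update. The next update occurs at the first request after the span, so the slots in between cost nothing. The spans are disjoint, and each costs at most $v(v\wedge\D)$.

Call the update \emph{regular} if $v=w_j$, and assign it the window $[u-t_{j-1},u-1]$. Otherwise call it \emph{starved}. In that case $j=B$ and no energy arrives in $[u,u+v-2]$, and we assign it the window $[u-t_{B-1},u+v-2]$. By~\eqref{eq:window}, every window contains at most $B-1$ units.

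Call the update \emph{clean} if its window has no mark. Given the arrivals and requests, this has probability at least $\theta^{B}\ge1/e$. The expected total cost is therefore at most $e$ times the expected sum of the cost bounds of the clean spans.

Let $y$ and $y+x$ be consecutive marks, and consider the clean updates with $u\in(y,y+x]$. Each has $y<u-t_{j-1}$, so $t_{j-1}<x$ and $w_j\le\phi(x)$. The regular spans have total length at most $x+\phi(x)$, so they contribute at most the first term of $f_\phi(x)$. A starved span also satisfies $u+v-1\le y+x$. It thus lies in $(y,y+x]$ and forces $x\ge t_{B-1}+v>t_B$. The starved spans contribute at most the second term.

Summing over the marks $y\in[0,n)$ gives an expected contribution of at most $n\mu[f_\phi]$. If $T'$ is the first mark at or after slot $0$, the remaining clean updates contribute at most $\D((T'+w_B+1)\wedge(n+1))$ up to slot $n$. This has expectation $o(n)$.
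\end{IEEEproof}

\subsection{Proofs of the Upper Bounds in Theorems~\ref{th:finite} and~\ref{th:general}}

For $1\le s\le B$, let $\psi_s(x)=x(1+((x/s)\wedge\D))$. By~\eqref{eq:palm}, Proposition~\ref{pr:plain}, and Theorem~\ref{th:lower},
\begin{equation}\label{eq:psi}
\mu[\psi_s]\le1+\frac Bs\Lambda\le\frac{13B}{s\eta^2}\,\go .
\end{equation}
For the greedy policy we have $f_\phi\le2\psi_1$, and so
\begin{equation}\label{eq:greedy}
g(\mathrm{greedy})\le26e\,\eta^{-2}B\,\go .
\end{equation}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:general}]
Let $h=1+\lceil\log_2\D\rceil\le3\log_2\D$. If $B<h$, use~\eqref{eq:greedy}. Otherwise take $s=\lfloor B/h\rfloor$ and $\phi(t)=1+\lfloor t/s\rfloor$. Then $t_s\ge s$ and $t_{j+1}\ge(1+1/s)t_j$. Hence $t_B\ge s2^{h-1}\ge s\D$, and the second term of $f_\phi$ is at most $\psi_s$. Since $\phi(x)\le2x$ for $x\ge1$, the first term is at most $3\psi_s$. Apply Proposition~\ref{pr:policy} and~\eqref{eq:psi}, noting that $B/s\le2h$.
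\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:finite}]
If $s\le0$, then $\max\{1,B-\ell\}\le13k^2$, and~\eqref{eq:greedy} suffices. Suppose that $s\ge1$. We first show that
\begin{equation}\label{eq:reach}
t_B\ge t^*:=(s\D)\wedge(4kL_k\log_2s).
\end{equation}
Assign each index $j\ge0$ with $t_j<t^*$ to a state $i$ for which $\phi(t_j)=\phi_i(t_j)$. Fix $i$ and put $\sigma=4ks$. The successive values $z=t_j/(4kL_i)$ of the indices assigned to $i$ satisfy
\[
z'\ge z+2^z/\sigma .
\]
At most $\sigma2^{-n}+1$ of them lie in $[n,n+1)$, so at most $3\sigma$ lie below $\sigma$. For $i=k$ there are no others, because $z<\log_2s<\sigma$.

For $i<k$ and $z\ge\sigma$, put $y=z-\log_2\sigma\ge1$. Then $y'\ge2^y$, so the successive values of $y$ are at least $\tw(0),\tw(1),\dots$. Since $\tw(n+1)\ge2\tw(n)$, we also have $y<s\D\le\tw(\log^*\D+s)$. There are thus at most $\log^*\D+s$ such values. The total number of indices is at most
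\[
3k\sigma+(k-1)(\log^*\D+s)\le13k^2s+\ell\le B,
\]
which proves~\eqref{eq:reach}.

Next, let $x=knL_i$ with $n\ge1$. From~\eqref{eq:phi},
\[
\phi(x)\le2^{n/4}(1+L_i/s)\le2^{1+n/4}L_i,
\]
so the first term of $f_\phi(x)$ is at most $3kn2^{n/2}\psi_s(L_i)$. If the second term is nonzero, then~\eqref{eq:reach} gives $x>s\D$ or $s<2^{n/4}$. In either case
\[
x\wedge\D\le kn2^{n/4}\bigl((L_i/s)\wedge\D\bigr).
\]
Consequently $f_\phi(knL_i)\le4k^2n^22^{n/2}\psi_s(L_i)$.

Both $f_\phi$ and $\psi_s$ are nondecreasing, so Lemma~\ref{le:scales} gives
\[
\mu[f_\phi]\le16k^3\Bigl(\sum_{n\ge1}n^22^{-n/2}\Bigr)\mu[\psi_s].
\]
Now use Proposition~\ref{pr:policy}, \eqref{eq:psi}, and $s\ge(B-\ell)/(26k^2)$.
\end{IEEEproof}

\begin{lemma}\label{le:scales}
For arrivals in $\mathcal E_k$ and every nonnegative nondecreasing $f$,
\[
\mu[f]\le\sum_{i=1}^k\Bigl(\sum_{x\ge L_i}\mu(x)\Bigr)\sum_{n\ge1}2^{2-n}f(knL_i).
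\]
\end{lemma}

\begin{IEEEproof}
Condition on slot $0$ being marked. Let $Y_i$ be the number of slots $t\in[1,T]$ with $\max\{Z_1,\dots,Z_t\}=i$. These slots are consecutive, and $T=\sum_iY_i$.

In the first of these slots, the state is $i$. By the strong Markov property and the minimality in~\eqref{eq:scales}, the $L_i-1$ slots starting there are unmarked with probability at least $1/2$. Hence $P\{Y_i>0\}\le2P\{T\ge L_i\}$.

In each of these slots, the state is at most $i$. Thus the $L_i$ slots starting there are unmarked with probability at most $1/2$. Applying this once every $L_i$ slots gives
\[
P\{Y_i>(n-1)L_i\}\le2^{1-n}P\{Y_i>0\}.
\]
Finally, $T\le k\max_iY_i$ implies
\[
f(T)\le\sum_i\sum_{n\ge1}f(knL_i)1\{Y_i>(n-1)L_i\}.
\]
Take expectations and multiply by the probability that slot $0$ is marked.
\end{IEEEproof}

\subsection{Proof of the Lower Bound in Theorem~\ref{th:finite}}

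A \emph{cycle} starts in the slot after one arrival and ends in the slot of the next arrival. Offsets within a cycle are counted from $0$.

For a finite set $U$ of nonnegative integers, let $\bar u=\max(U\cup\{0\})$ and define
\begin{gather*}
J(U,x)=\sum_{t=0}^{x-1}(r_t\wedge\D),\\
r_t=\begin{cases}\min\{u\in U:u>t\}-t,&t<\bar u,\\ x-t,&t\ge\bar u.\end{cases}
\end{gather*}
For a set $V$ of nonnegative integers containing $0$, define
\[
K(V,x)=\sum_{t=0}^{x-1}\bigl(t+1-\max\{v\in V:v\le t\}\bigr).
\]
Lemmas~\ref{le:partial} and~\ref{le:exact} below bound the pBSI cost in terms of $J$ and the eBSI cost in terms of $K$.

\begin{IEEEproof}
We always have $G_k\ge1$. The ratio $B/\max\{1,B-\ell\}$ is bounded in terms of $k$ if $B<k$, if $B\ge2\ell$, or if $\D$ is bounded in terms of $k$. We may therefore assume that $k\le B<2\ell$, and that $q=\lfloor\D^{1/k}\rfloor$ satisfies $q\ge2\ell$ and $2^q\ge\D$.

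\emph{The arrivals.} In this proof, put $L_i=q^i$ and $p_i=\kappa/L_i^2$, where $\kappa$ makes the $p_i$ sum to one. In state $i$, with probability $1/L_i$, an amount $B$ arrives and a new state is drawn from $(p_i)$. Otherwise nothing arrives and the state is unchanged. This process is in $\mathcal E_k$. Its cycle lengths are i.i.d.\ copies of a variable $X$ that, with probability $p_i$, is a geometric variable $X_i$ of mean $L_i$. Note that
\[
4^{-t/L_i}\le P\{X_i>t\}\le e^{-t/L_i}.
\]

\emph{The pBSI cost.} Fix $U$ with $|U|\le B$. Put $J_i=\E J(U,X_i)$ and $S=\sum_iJ_i/L_i^2$. We claim that
\begin{equation}\label{eq:S}
S\ge\frac1{128k\max\{1,B-\ell\}} .
\end{equation}
Let $n_*=|U\cap(L_k,2L_k)|$. If $X_k\ge2L_k$, which has probability at least $1/16$, then for $t\in[L_k,2L_k)$ the value $r_t$ is at least the distance to the next point of $U\cup\{2L_k\}$. Since $L_k\le\D$, convexity gives
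\begin{equation}\label{eq:last}
S\ge\frac{J_k}{L_k^2}\ge\frac1{32(n_*+1)} .
\end{equation}
We may assume that $S<1/32$, so that $n_*\ge1$ and $\bar u>L_k$.

Let $i<k$, and let $x\ge1$ be an integer with $4^x\le q$. Then $U$ meets $(xL_i,4^xL_i]$. Indeed, if it did not, every $t\in[xL_i,(x+1)L_i)$ would satisfy
\[
r_t\wedge\D\ge(4^x-x-1)L_i\ge4^xL_i/2 .
\]
Each such $t$ has $P\{X_i>t\}\ge4^{-x-1}$. This would give $J_i\ge L_i^2/8$, contrary to $S<1/32$.

Define $x_0=1$ and $x_{n+1}=4^{x_n}$. By induction, $4x_n\le\tw(n+2)$, so $x_n\le q$ for $n\le\log^*q-3$. Hence each interval $(L_i,L_{i+1}]$ contains at least $\log^*q-3\ge\log^*\D-4$ points of $U$. It follows that
\[
n_*+1\le B-\ell+4k-3\le4k\max\{1,B-\ell\},
\]
and~\eqref{eq:last} proves~\eqref{eq:S}. Since $\E J(U,X)=\kappa S$, Lemma~\ref{le:partial} and Proposition~\ref{pr:plain} give
\begin{equation}\label{eq:gp}
\gp\ge\frac{\eta^2\kappa}{128k\max\{1,B-\ell\}\,\E X}.
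\end{equation}

\emph{The eBSI cost.} Let $d=\lfloor B/k\rfloor$ and
\[
V=\{\lfloor2L_i\ln(d/j)\rfloor:1\le i\le k,\ 1\le j\le d\}.
\]
Then $0\in V$ and $|V|\le B$. Given $i$ and $t\ge0$, put $z=e^{-t/(2L_i)}$ and $j=\lceil dz\rceil$. The corresponding element $v\in V$ satisfies
\[
0\le t-v\le1+2L_i\ln\frac j{dz}\le1+\frac{2L_i}{dz}.
\]
Therefore, using $d\le B\le L_i$,
\begin{align*}
\E K(V,X_i)&\le2L_i+\frac{2L_i}d\sum_{t\ge0}e^{-t/(2L_i)}\\
&\le2L_i+\frac{6L_i^2}d\le\frac{8L_i^2}d .
\end{align*}
By Lemma~\ref{le:exact} and $d\ge B/(2k)$, we have $\gex\le16k^2\kappa/(B\,\E X)$. Comparison with~\eqref{eq:gp} finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:partial}
Suppose that all positive arrivals have the same size and occur at the times of a stationary renewal process with cycle length $X$, where $\E X^2<\infty$. For every $\xi$ and every pBSI policy,
\[
a(\pi)\ge\frac{\inf_{|U|\le B}\E J(U,X)}{\E X}.
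\]
\end{lemma}

\begin{IEEEproof}
Let $\rho_t$ be the time from slot $t$ to the first later successful update. Between consecutive successful updates, $\rho_t$ and $\Delta_{t+1}$ take the same values in opposite orders. Hence the sums of $\rho_t\wedge\D$ and $\Delta_{t+1}\wedge\D$ over $0\le t\le n$ differ by at most $\D^2$.

Consider a cycle starting in slot $c\ge1$. Condition on the earlier arrivals, on all requests and channel states, and on the seed. The cycle length $X$ is independent of this information. Run the policy in an imaginary system with no further arrivals, and let $U$ be the set of offsets of its successful updates. This set is determined by the conditioning, and $|U|\le B$. The real and imaginary systems agree at all offsets $t<X$.

If $\bar u\le t<X$, there is no success at offsets $t+1,\dots,X-1$, so $\rho_{c+t}\ge X-t$.

If $t<X\wedge\bar u$, let $u$ be the next element of $U$ after $t$. The imaginary battery is nonempty at all offsets up to $u$. By induction over the offsets $t+1,\dots,u$, the real battery is at least as full, and the two systems have the same commands, transmissions, and successes. No report distinguishes them before offset $u$. Hence $\rho_{c+t}=u-t$.

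The sum of $\rho_t\wedge\D$ over the cycle is thus at least $J(U,X)$. The expected number of cycles starting in $[1,n]$ is $n/\E X$. The last of them extends beyond $n$ by a bounded expected number of slots, each contributing at most $\D$. Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{le:exact}
Let $\xi=1$, and suppose that every positive arrival equals $B$. Consider the following eBSI policy. When the battery is full, it updates at the first request, called the \emph{anchor}, and selects a set $V\ni0$ with $|V|\le B$. Until the battery is full again, it updates, for each $v\in V$, at the first request at least $v$ slots after the anchor, with coinciding updates merged. Then a cycle of length $x$ costs at most $K(V,x)$, even without the cap $\D$.
\end{lemma}

\begin{IEEEproof}
The cycle starts with a full battery, and the slots before its anchor have no request. After the anchor, the battery is not full again within the cycle, and it suffices for all the planned updates. Suppose that there is a request $t$ slots after the anchor, and let $v\le t$ be in $V$. Then an update has occurred between $v$ and $t$ slots after the anchor, inclusive. The request therefore costs at most $t+1-v$.
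\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:onoff}}

\begin{IEEEproof}
Fix a positive integer $\gamma$, and let the integer $L$ tend to infinity. Put $\D=L^2$. The chain switches from on to off with probability $\alpha=\gamma/L^2$ and from off to on with probability $1/L$. The arrivals form a renewal process with
\[
X=N+\sum_{i=1}^NI_iW_i .
\]
Here $N$ is geometric with mean $2$, the $I_i$ are Bernoulli with mean $\alpha$, the $W_i$ are geometric with mean $L$, and all are independent. Hence $\E X\to2$ and $\E X^2\to6+4\gamma$.

Let $F$ be the event that the cycle contains an off-slot. Then $P(F)\sim2\alpha$. Given $F$, the variable $X/L$ converges in law to a unit exponential variable. Its conditional third moment is bounded, because $\E[N^3;F]\le\alpha\E N^4$.

\emph{The greedy cost.} The greedy policy updates at the start of every cycle. Its cost is therefore at most
\[
\frac{\E[X(X+1)]}{2\E X}=\gamma+2+o(1).
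\]

\emph{The pBSI cost.} Put $c_0=0$ and $c_{j+1}=c_j+2\gamma2^{c_j}$, and take $L$ so large that $\D>c_B$. Suppose that $|U|\le B$ and $\E J(U,X)\le2\gamma$. Since $P\{X>t\}\ge2^{-t}$, we have $r_t\wedge\D\le2\gamma2^t$ for all $t<\bar u$. If $\bar u>c_B$, then $U$ meets $(c_j,c_{j+1}]$ for each $0\le j<B$ and also contains $\bar u$. This is impossible, so $\bar u\le c_B$. By Fatou's lemma,
\begin{align*}
\E J(U,X)&\ge P(F)\,\E[\Psi(\max\{X-c_B,0\})\mid F]\\
&\ge2\gamma-o(1),
\end{align*}
uniformly over such $U$. Lemma~\ref{le:partial} now gives $\gp\ge\gamma-o(1)$.

\emph{The eBSI cost.} Put $\nu_0=1$ and $\nu_{b+1}=1-e^{-\nu_b}$. This is the threshold recursion of~\cite[Eq.~(26)]{arafa} with initial value one. Use the following policy. Update whenever the battery is full. After such an update, and until an arrival is seen, update at level $b\in[1,B-1]$ when the age reaches $\lceil\nu_{b-1}L\rceil$. Once an arrival is seen, wait until the battery is full.

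The updates from a full battery after slot $0$ are regeneration times, and each begins a cycle. Consider one regeneration period. Its first cycle costs at most $K(V,X)\le X(X+1)/2$, where $V$ is the set of scheduled offsets. The complement of $F$ contributes at most $\E[N(N+1)/2]=4$ to the expectation.

Given $F$, the expectation of $K(V,X)/L^2$ converges, by uniform integrability, to the expected area under the rescaled age curve up to a unit exponential time. With no reserve units, this area is $1=\nu_0$. Inductively, with $b$ reserve units and first threshold $\tau=\nu_{b-1}$, it is
\[
\int_0^\tau xe^{-x}\,dx+e^{-\tau}\nu_{b-1}=1-e^{-\nu_{b-1}}=\nu_b .
\]
Thus $F$ contributes at most $2\gamma\nu_{B-1}+o(1)$.

The period has further cycles only if $X>\nu_{B-2}L$. Their total length is at most $Y$, a sum of $B-1$ further independent copies of $X$, and their cost is at most $Y(X+Y)$. Since $\E X^2$ and $\E Y^2$ are bounded, this contribution tends to zero. The expected period length is at least $2$, so
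\[
\gex\le2+\gamma\nu_{B-1}+o(1).
\]
Finally,
\[
\frac1{1-e^{-\nu}}=\frac12+\frac12\coth\frac\nu2\ge\frac12+\frac1\nu ,
\]
which gives $1/\nu_{B-1}\ge(B+1)/2$. Choose first $\gamma$ and then $L$ sufficiently large.
\end{IEEEproof}

\subsection{Proof of the Lower Bound in Theorem~\ref{th:general}}

\begin{IEEEproof}
Let $m=B\wedge\lfloor\frac12\log_2\D\rfloor$. Since $G_\infty\ge1$, we may assume that $m\ge2$. It suffices to prove a lower bound of order $m$.

\emph{The arrivals.} For $1\le i\le m$, put $N_i=2^{i+1}B$ and $L_i=mN_i$. Let $p_i=4^{1-i}/m$ for $i\ge2$, and let $p_1=1-\sum_{i\ge2}p_i\ge2/3$. Then
\begin{equation}\label{eq:weights}
p_iL_i^2\ge L_1^2/m,\qquad\sum_ip_iL_i^2\le2L_1^2 .
\end{equation}
Draw i.i.d.\ \emph{types} $I_n$ from $(p_i)$. Given the types, draw the $Q_n$ independently and uniformly from $\{N_{I_n},\dots,2N_{I_n}-1\}$. Cycle $n$ has length
\[
X_n=mQ_n+I_{n+1}\in(L_{I_n},2L_{I_n}]
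\]
and ends with an arrival of size $B$. Thus the length of a cycle, taken modulo $m$, announces the type of the next cycle.

The remaining time and the next type form a finite irreducible Markov chain, so the stationary version of this process is in $\mathcal E_\infty$. We discard the first few cycles. Cycle lengths and costs are bounded. By the law of large numbers, bounds on the expected cost per cycle become bounds on the time average upon division by $\E X$.

\emph{The eBSI cost.} Use the policy of Lemma~\ref{le:exact}. It decodes the current type $i$ from the distance between the last two observed recharges, and selects $V=\{2jL_i/B:0\le j<B\}$.

A recharge is observed whenever the cycle that it ends contains a request. Given the arrivals, the probability of a decoding error is therefore at most
\[
2(1-\eta)^{L_1}\le\frac2{\eta L_1}\le\frac1{\eta B}.
\]
A cycle of type $i$ costs at most $4L_i^2/B$ when decoded correctly, and at most $4L_i^2$ in any case. By~\eqref{eq:weights},
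\begin{equation}\label{eq:ge}
\gex\le\frac{16L_1^2}{\eta B\,\E X}.
\end{equation}

\emph{The pBSI cost.} Put $\beta_i=mL_i/(12B)$. Then $\beta_i\le L_i/4$ and $\beta_i\le m^22^m/6\le4^m\le\D$. Let $C_n$ be the total plain cost of cycle $n$.

Condition on the arrivals before cycle $n$, on all requests and channel states, and on the seed, and suppose that $I_n=1$. Then $Q_n$ is uniform on $\{4B,\dots,8B-1\}$ and independent of $I_{n+1}$. Run the policy in an imaginary system with no further arrivals, and count its commands at offsets at most $3L_1/2$.

Suppose first that there are more than $B$ such commands. The imaginary battery is then empty after offset $3L_1/2$. With probability $1/4$ we have $Q_n\ge7B$, and cycle $n$ contains $L_1/4$ consecutive slots without an update. The conditional expectation of $C_n$ is at least
\[
\frac14\Psi\Bigl(\frac{L_1}4\Bigr)\ge\frac{L_1\beta_1}{32}=\frac{mL_1^2}{384B}.
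\]

Suppose instead that there are at most $B$ such commands. The $2B$ frames of offsets $(mj,mj+m]$, $4B\le j<6B$, are disjoint and end by offset $3L_1/2$. At least $B$ of them contain no command. With probability at least $1/4$, the frame with $j=Q_n$ is one of these. Condition also on such a value of $Q_n$, and let $d$ be the last slot of that frame.

Cycle $n+1$ starts inside the frame. Whatever the value of $I_{n+1}$, the real policy issues no command in the frame and so learns nothing about the battery there. After slot $d$, its observations are the same for all values of $I_{n+1}$, and its battery is full. Let $U$ be the set of slots after $d$ in which it would update successfully if no more energy arrived. Then $U$ does not depend on $I_{n+1}$, and $|U|\le B$.

If $I_{n+1}=i$, then cycle $n+1$ contains the window $(d+L_i/4,d+L_i/2]$, because $L_i/2\ge m$. These $m$ windows are disjoint, so at least $m/2$ of them contain at most $2B/m$ points of $U$. The updates cut such a window into $r\le3B/m$ runs. By convexity and~\eqref{eq:Psi}, its plain cost is at least
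\[
r\,\Psi\Bigl(\frac{L_i}{4r}\Bigr)\ge\frac{L_i\beta_i}8=\frac{mL_i^2}{96B}.
\]
Averaging over $I_{n+1}$ with~\eqref{eq:weights}, and then over $Q_n$, shows that the conditional expectation of $C_{n+1}$ is at least $mL_1^2/(768B)$.

Combining the two cases with $p_1\ge2/3$, we get
\[
\E[C_n+C_{n+1}]\ge\frac{mL_1^2}{1152B}.
\]
Proposition~\ref{pr:plain} then gives
\begin{equation}\label{eq:gp2}
\gp\ge\frac{\eta^2mL_1^2}{2304B\,\E X}.
\end{equation}
Comparison with~\eqref{eq:ge} completes the proof.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{co:drop}}

\begin{IEEEproof}
The derivations of~\eqref{eq:gp} and~\eqref{eq:gp2} hold for every $\xi$. For the eBSI bounds, issue the same commands as in the noiseless case. These depend only on the requests and battery levels, so the transmission times are independent of the channel states. Let $g'$ and $a'$ be the cost and plain cost of this policy with $\xi=1$ and no cap. Our eBSI upper bounds apply to $g'$, by Lemma~\ref{le:exact}.

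Cut a finite horizon at the transmissions into pieces of lengths $v_1,v_2,\dots$. Pieces $i$ and $j$ are separated by no successful update with probability $(1-\xi)^{|i-j|}$. The expected sum of the squared lengths of the pieces between successes is therefore
\[
\sum_{i,j}v_iv_j(1-\xi)^{|i-j|}\le\frac2\xi\sum_iv_i^2 .
\]
A piece of length $v$ has uncapped plain cost $v(v+1)/2$. Hence $a\le2a'/\xi$, and Proposition~\ref{pr:plain} gives $g\le\eta a\le2g'/(\xi\eta)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For a single sensor with a noiseless channel and a fixed request probability, we have determined the order of the price of pBSI under correlated energy arrivals. With a fixed number $k\ge2$ of hidden states, the price is linear in the battery capacity up to $(k-1)\log^*\D$ and bounded beyond twice that capacity. With unrestricted stationary ergodic arrivals, it is of order $\min\{B,\log\D\}$. Threshold policies that use only the latest report attain both orders, so more elaborate pBSI policies can improve these worst-case guarantees only by constant factors.

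Two questions remain open. For packet-drop channels we have proved only the lower bounds. Our upper-bound argument uses the fact that the deficit rises by at most one between reports, which fails under erasures. We also do not know the best constants in Theorem~\ref{th:finite}, or their true dependence on $k$.

\begin{thebibliography}{99}

\bibitem{wu2018}
X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' \emph{IEEE Trans. Green Commun. Netw.}, vol.~2, no.~1, 2018.

\bibitem{arafa}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020. Equation numbers refer to arXiv:1806.07271.

\bibitem{bacinoglu}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' \emph{J. Commun. Netw.}, vol.~21, no.~3, 2019.

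\bibitem{hatami2021}
M.~Hatami, M.~Leinonen, and M.~Codreanu, ``AoI minimization in status update control with energy harvesting sensors,'' \emph{IEEE Trans. Commun.}, vol.~69, no.~12, 2021.

\bibitem{hatami2024}
M.~Hatami, M.~Leinonen, and M.~Codreanu, ``Status updating under partial battery knowledge in energy harvesting IoT networks,'' arXiv:2303.18104.

\bibitem{source}
H.~Wu, S.~Yang, J.~Chen, C.~Chen, and A.~Wang, ``Low-complexity AoI-optimal status update control with partial battery state information in energy harvesting IoT networks,'' arXiv:2504.05807, 2025.

\bibitem{pielli}
C.~Pielli, C.~Stefanovi\'c, P.~Popovski, and M.~Zorzi, ``Minimizing data distortion of periodically reporting IoT devices with energy harvesting,'' arXiv:1706.09943, 2017.

\bibitem{michelusi}
N.~Michelusi, L.~Badia, and M.~Zorzi, ``Optimal transmission policies for energy harvesting devices with limited state-of-charge knowledge,'' \emph{IEEE Trans. Commun.}, vol.~62, no.~11, 2014.

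\bibitem{ulukus}
S.~Ulukus, A.~Yener, E.~Erkip, O.~Simeone, M.~Zorzi, P.~Grover, and K.~Huang, ``Energy harvesting wireless communications: A review of recent advances,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~33, no.~3, 2015.

\bibitem{shaviv}
D.~Shaviv and A.~\"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~12, 2016.

\bibitem{runnenburg}
J.~Th. Runnenburg, ``On the use of the method of collective marks in queueing theory,'' in \emph{Proc. Symp. Congestion Theory}, Univ. North Carolina Press, 1965.

\bibitem{neuts}
M.~F. Neuts, ``A versatile Markovian point process,'' \emph{J. Appl. Probab.}, vol.~16, no.~4, 1979.

\end{thebibliography}

\end{document}
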